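# Sharp Rates for a Target-Based Actor-Critic Algorithm with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target networks are a standard component of actor-critic methods, but the existing theory suggests that they slow learning down. For an online target-based algorithm with a linear critic, Barakat, Bianchi and Lehmann showed that $O(\epsilon^{-3}\ln^3\frac1\epsilon)$ Markovian samples bring the expected squared policy gradient below $\epsilon$, up to an approximation error and assuming bounded iterates. We determine the worst-case rate of the same algorithm, with no projection and no boundedness assumption. Once the actor is slower than the critic and the target, this rate is $1/(\alpha T)+\alpha+\beta^2$, where $\alpha$ and $\beta$ are the actor and critic stepsizes. The target stepsize does not appear, and the sample complexity is $\Theta(\epsilon^{-2})$. If the score function has a Lipschitz derivative, local averages of the same actor iterates need only $O(\epsilon^{-7/4}\ln^2\frac1\epsilon)$ samples, and this exponent is sharp as well. Both results also improve the known bounds for the standard target-free algorithm.

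## 1 INTRODUCTION

An actor-critic algorithm improves a policy, the actor, using a running estimate of its value function, the critic (Konda and Tsitsiklis, 2003). In deep reinforcement learning, the critic usually bootstraps from a delayed copy of itself, called a target network (Lillicrap et al., 2016).

Barakat, Bianchi and Lehmann (2022), henceforth BBL, gave the first analysis of such an algorithm with linear function approximation (FA). Their main finite-time result is an $O(\epsilon^{-3}\ln^3\frac1\epsilon)$ sample complexity. It assumes that the iterates are bounded and that the matrix driving the target is positive definite. Their bound has one error term for each separation between consecutive timescales. The target-free literature shows the same pattern: $\tilde O(\epsilon^{-5/2})$ with two timescales and $\tilde O(\epsilon^{-2})$ with one.

We show that neither the target nor the separation of timescales has to be paid for in the rate. Earlier proofs charge the actor for the critic's mean-square error, which is of order $\beta$. However, the actor update is affine in the critic, so most of this error cancels over time. We construct a small correction of the actor parameter that follows stochastic gradient ascent on the true objective, with a residual in which the critic's stepsize contributes only $\beta^2$ in mean square.

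Our contributions concern the unmodified updates of BBL.

1. We prove that the critic stays bounded with high probability, and we bound the errors of the critic and of the target (Th. 1).
2. We bound the average squared gradient by $O(1/(\alpha T)+\alpha+\beta^2+\epsilon_{\rm FA}^2)$, where $\epsilon_{\rm FA}$ is the FA error (Th. 2). This gives $O(\epsilon^{-2})$ samples, with no logarithm and under fewer assumptions than BBL.
3. With one more derivative on the policy, local averaging of the iterates gives $O(\epsilon^{-7/4}\ln^2\frac1\epsilon)$ samples (Th. 3).
4. We show that each of the three vanishing terms of Th. 2 is necessary, and that the exponent $7/4$ cannot be improved by another choice of averaging windows or constant stepsizes (Th. 4).

The appendices contain complete proofs.

## 2 RELATED WORK

**Target networks.** Lee and He (2019) studied target-based temporal difference (TD) learning for a fixed policy. Zhang et al. (2021) obtained asymptotic results for critic-only methods. To our knowledge, the bound of BBL was the best available for a target-based actor-critic algorithm.

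**Finite-time analysis without a target.** Wu et al. (2020) proved $\tilde O(\epsilon^{-5/2})$ for the two timescales algorithm. T. Xu et al. (2020) reached $O(\epsilon^{-2}\ln\frac1\epsilon)$ with mini-batches and nested loops. Single timescale algorithms attain $O(\epsilon^{-2})$ with i.i.d. samples (Chen et al., 2021; Olshevsky and Gharesifard, 2023). With Markovian samples they attain $\tilde O(\epsilon^{-2})$, using a projected critic and a problem-dependent stepsize ratio (Chen and Zhao, 2023). From these works we borrow the use of the smoothness of the TD solution and the absorption of the actor's feedback on the critic.

Changing the update leads to other guarantees. Variance-reduced policy gradient with Monte Carlo rollouts attains $O(\epsilon^{-3/2})$ (P. Xu et al., 2020). Dong et al. (2026) combine importance-corrected momentum, normalized steps and a least-squares critic. After $K$ frames of fixed length, their bound on the gradient norm is $O(K^{-1/3})$ plus a floor due to the frame length and a distribution mismatch. Kumar et al. (2026) and Hamza and Chen (2026) bound the optimality gap, which is a different criterion.

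**Stochastic approximation.** The slow iterate of a two timescales scheme is known to be insensitive to the fluctuations of the fast one when the scheme is linear (Konda and Tsitsiklis, 2004; Kwon et al., 2024) or strongly monotone and smooth (Han et al., 2024). Kwon et al. (2024) and Lamouri et al. (2026) study the bias caused by constant stepsizes. These works assume an attracting equilibrium, which a nonconcave actor need not have. Our correction combines the Poisson equation (Benveniste et al., 1990) with the inversion argument of Polyak and Juditsky (1992).

For unbiased stochastic gradient descent, Fang et al. (2019) obtained the exponent $7/4$, in our normalization, by averaging the iterates inside small balls. We adapt their rule and their splitting of a local quadratic model to a process with a persistent bias. Drori and Shamir (2020) give lower bounds for unbiased stochastic gradient descent.

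*Table 1: Single-loop algorithms with a linear TD critic and a plain gradient actor.*

| | Target | Markovian | Bounded critic | Samples |
|---|---|---|---|---|
| Wu et al. (2020)¹ | no | yes | projected | $\tilde O(\epsilon^{-5/2})$ |
| Chen et al. (2021) | no | no | projected | $O(\epsilon^{-2})$ |
| Chen and Zhao (2023)¹ | no | yes | projected | $\tilde O(\epsilon^{-2})$ |
| BBL | yes | yes | assumed | $\tilde O(\epsilon^{-3})$ |
| **This paper**, iterates | optional | yes | proved | $\Theta(\epsilon^{-2})$ |
| **This paper**, averages² | optional | yes | proved | $\tilde\Theta(\epsilon^{-7/4})$ |

¹ Average reward. ² Under Assumption 4.

## 3 PRELIMINARIES

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, and $\|u\|_M^2=u^TMu$. For any sequence, $\Delta u_t=u_{t+1}-u_t$.

### 3.1 Markov decision process and problem formulation

Consider a Markov decision process with finite state and action sets $\mathcal S$ and $\mathcal A$, kernel $p$, initial law $\rho$ and discount $\gamma\in(0,1)$. Rewards lie in $[-U_R,U_R]$. Given the past and the current pair $(s,a)$, the reward has mean $R(s,a)$.

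For a policy $\pi_\theta$ with $\theta\in\mathbb R^d$, let $P_\theta$ be the state transition matrix and $R_\theta$ the mean reward vector. The value function, the objective to be maximized and the discounted occupancy measure are
$$V_\theta=(I-\gamma P_\theta)^{-1}R_\theta,\qquad J(\theta)=\rho^TV_\theta,\qquad d_\theta^T=(1-\gamma)\rho^T(I-\gamma P_\theta)^{-1}.$$
We put $D_\theta=\operatorname{diag}(d_\theta)$.

### 3.2 Policy gradient framework

**Assumption 1.** For all $(s,a)$, the function $\theta\mapsto\pi_\theta(a|s)$ is positive and differentiable. The score $\psi_\theta(s,a)=\nabla\ln\pi_\theta(a|s)$ is bounded by $C_\psi$ and is $L_\psi$-Lipschitz in $\theta$.

The policy gradient theorem (Sutton et al., 2000) states that
$$\nabla J(\theta)=\frac1{1-\gamma}\sum_{s,a}d_\theta(s)\nabla\pi_\theta(a|s)\Big(R(s,a)+\gamma\sum_{s'}p(s'|s,a)V_\theta(s')\Big).\tag{1}$$

## 4 TARGET-BASED ACTOR-CRITIC ALGORITHM

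The critic approximates $V_\theta(s)$ by $\phi(s)^T\omega$, with $\omega\in\mathbb R^m$. Let $\Phi$ be the matrix with rows $\phi(s)^T$.

**Algorithm 1 (BBL).** Start from $\theta_0,\omega_0,\bar\omega_0,\tilde S_0$. For $t=0,\dots,T-1$:

1. Draw $\tilde A_t\sim\pi_{\theta_t}(\cdot|\tilde S_t)$ and $S_{t+1}\sim p(\cdot|\tilde S_t,\tilde A_t)$, and observe $R_{t+1}$.
2. Form the two TD errors
$$\delta_{t+1}=R_{t+1}+\gamma\phi(S_{t+1})^T\omega_t-\phi(\tilde S_t)^T\omega_t,\qquad \bar\delta_{t+1}=R_{t+1}+\gamma\phi(S_{t+1})^T\bar\omega_t-\phi(\tilde S_t)^T\omega_t.$$
3. Update the actor, the critic and the target:
$$\theta_{t+1}=\theta_t+\frac{\alpha_t}{1-\gamma}\delta_{t+1}\psi_{\theta_t}(\tilde S_t,\tilde A_t),\quad \omega_{t+1}=\omega_t+\beta_t\bar\delta_{t+1}\phi(\tilde S_t),\quad \bar\omega_{t+1}=\bar\omega_t+\xi_t(\omega_{t+1}-\bar\omega_t).$$
4. Independently of the past, set $\tilde S_{t+1}=S_{t+1}$ with probability $\gamma$, and draw $\tilde S_{t+1}\sim\rho$ otherwise.

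With $\xi_t\equiv1$ and $\bar\omega_0=\omega_0$, this is the standard target-free algorithm. Define
$$\bar G(\theta)=\Phi^TD_\theta\Phi,\qquad B(\theta)=\gamma\Phi^TD_\theta P_\theta\Phi,\qquad G=\bar G-B,\qquad h(\theta)=\Phi^TD_\theta R_\theta.$$

**Assumption 2.** We have $\|\phi(s)\|\le1$ for all $s$, and there is $\lambda\in(0,1]$ such that $\bar G(\theta)\succeq\lambda I$ for all $\theta$.

The first condition is a normalization. BBL derive the second from their ergodicity and rank assumptions. It also holds whenever the features of the states in the support of $\rho$ span $\mathbb R^m$.

By Lem. A.1, $G(\theta)$ is invertible. The TD solution and the FA error are
$$\omega_*(\theta)=G(\theta)^{-1}h(\theta),\qquad \epsilon_{\rm FA}=\sup_\theta\|V_\theta-\Phi\omega_*(\theta)\|_{D_\theta}.$$

## 5 FINITE-TIME ANALYSIS

Fix a horizon $T\ge3$.

**Assumption 3.** There are $\alpha,\beta,\xi\in(0,1]$ with the following properties.

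(a) We have $\alpha/2\le\alpha_t\le\alpha$ for $t\le T$ and $|\Delta\alpha_t|\le\alpha/T$ for $t<T$. The same holds for $(\beta_t)$ with $\beta$ and for $(\xi_t)$ with $\xi$.

(b) With $\eta=\min(\beta,\xi)$ and $\kappa=\alpha/\eta$, we have $\alpha T\ge1$, $\kappa\le c_0$ and $\beta\le c_0/\ln T$.

(c) We have $\|\omega_0\|,\|\bar\omega_0\|\le U_0$. If $\xi>\beta$, then $\bar\omega_0=\omega_0$.

Here $c_0>0$ is a sufficiently small constant. The constants $c_0,c,C,U_\omega$ depend only on $\gamma,U_R,C_\psi,L_\psi,\lambda,U_0$, and in Th. 3 also on $L'_\psi$. They have no further dependence on $|\mathcal S|,|\mathcal A|,d$ or $m$.

Part (a) covers constant stepsizes and stepsizes proportional to $(T+t)^{-\nu}$ with $\nu\in[0,1]$. No order is imposed between $\xi$ and $\beta$. Unlike BBL, we do not assume bounded iterates or positive definiteness of $\bar G^{-1}G$. No mixing assumption is needed, because of the restarts in step 4.

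### 5.1 Critic analysis

**Theorem 1.** Under Assumptions 1 to 3, the event $\mathcal E=\{\max_{t\le T}\|\omega_t\|\le U_\omega\}$ has probability at least $1-1/T$. Moreover,
$$\frac1T\sum_{t<T}\mathbb E\big[\|\omega_t-\omega_*(\theta_t)\|^2\mathbf 1_{\mathcal E}\big]\le C\Big(\frac1{\eta T}+\beta+\kappa^2\epsilon_{\rm FA}^2\Big),$$
$$\frac1T\sum_{t<T}\mathbb E\big[\|\bar\omega_t-\omega_*(\theta_t)\|^2\mathbf 1_{\mathcal E}\big]\le C\Big(\frac1{\eta T}+\eta+\beta^2+\kappa^2\epsilon_{\rm FA}^2\Big).$$

The critic bound of BBL contains the terms $(\xi/\beta)^2$ and $(\alpha/\xi)^2$. The first has disappeared, and the second is now multiplied by $\epsilon_{\rm FA}^2$. For a slow target, the noise term improves from $\beta$ to $\xi+\beta^2$.

### 5.2 Actor analysis

**Theorem 2.** Under Assumptions 1 to 3,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le C\Big(\frac1{\alpha T}+\alpha+\beta^2+\epsilon_{\rm FA}^2\Big).$$

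**Corollary 1.** Let Assumptions 1 and 2 hold.

(a) Take $\alpha_t=T^{-1/2}$, $\xi_t=T^{-3/8}$ and $\beta_t=T^{-1/4}$. Then $T=O(\epsilon^{-2})$ samples give
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\epsilon+C\epsilon_{\rm FA}^2.$$
If $\bar\omega_0=\omega_0$, the same holds with any larger constant target stepsize, including $\xi_t\equiv1$.

(b) Take the schedules of BBL: $\alpha_t=c_1(1+t)^{-\nu_\alpha}$, $\xi_t=c_2(1+t)^{-\nu_\xi}$ and $\beta_t=c_3(1+t)^{-\nu_\beta}$, with $0<\nu_\beta<\nu_\xi<\nu_\alpha<1$. For any fixed $U$, let $\mathcal B_U$ be the event that $\|\omega_t\|,\|\bar\omega_t\|\le U$ for all $t$. Then
$$\frac1T\sum_{t<T}\mathbb E\big[\|\nabla J(\theta_t)\|^2\mathbf 1_{\mathcal B_U}\big]=O\big(T^{-\min\{1-\nu_\alpha,\ \nu_\alpha,\ 2\nu_\beta\}}+\epsilon_{\rm FA}^2\big).$$

The exponent of BBL is $\min\{1-\nu_\alpha,\nu_\beta,2(\nu_\alpha-\nu_\xi),2(\nu_\xi-\nu_\beta)\}$, which never exceeds $1/3$, and their FA term is $O(\epsilon_{\rm FA})$. Our exponent equals $1/2$ whenever $1/4\le\nu_\beta<\nu_\xi<\nu_\alpha=1/2$. The stepsizes in (a) involve no constant of the problem.

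### 5.3 Averaged actor analysis

**Assumption 4.** For all $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ has an $L'_\psi$-Lipschitz derivative.

Log-linear softmax policies with bounded features satisfy this assumption.

Given a radius $\varrho$, cut the trajectory at the times
$$t_0=0,\qquad t_{k+1}=T\wedge\inf\{t>t_k:\|\theta_t-\theta_{t_k}\|>\varrho\}.$$
For $t\in[t_k,t_{k+1})$, let $\bar\theta_t$ be the average of the iterates $\theta_i$, $i\in[t_k,t_{k+1})$, with weights proportional to $\alpha_i$. We output $\bar\theta_t$ at a uniformly random time $t<T$. This takes $O(d)$ additional memory and has no effect on the run.

**Theorem 3.** Let Assumptions 1 to 4 hold. If $\alpha\ln^2T\le\varrho^3\le1$ and $\kappa\le c_0\varrho$, then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\bar\theta_t)\|^2\le C\Big(\frac1{\alpha T}+\varrho^4+\beta^2+\epsilon_{\rm FA}^2\Big).$$
In particular, take
$$\varrho=\Big(\frac{\ln^2T}T\Big)^{1/7},\qquad \alpha_t=\frac{\varrho^3}{\ln^2T},\qquad \xi_t=\frac{\varrho^2}{\ln T},\qquad \beta_t=\varrho^2.$$
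Then $T=O(\epsilon^{-7/4}\ln^2\frac1\epsilon)$ samples make the left-hand side at most $\epsilon+C\epsilon_{\rm FA}^2$.

This choice still has three separated timescales. If $\bar\omega_0=\omega_0$, any larger constant target stepsize gives the same conclusion.

## 6 LOWER BOUNDS

Call an instance *elementary* if $\gamma=1/2$, $d=1$, $m\le2$, $\epsilon_{\rm FA}=0$ and $\omega_0=\bar\omega_0=0$, and if $U_R$ and the constants of Assumptions 1, 2 and 4 are fixed numerical constants. The instance includes $\theta_0$, and it may depend on $T$ and the stepsizes.

**Theorem 4.** There are numerical constants $c,c_0,T_0>0$ such that the following holds for all stepsizes satisfying Assumption 3.

(a) On some elementary instance,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\ge c\Big(\frac1{\alpha T}+\alpha+\beta^2\Big)\ge\frac c{\sqrt T}.$$

(b) Suppose that $T\ge T_0$ and $\alpha_t\equiv\alpha\le1/\ln^2T$. On some elementary instance, for every rule that cuts the trajectory into intervals, the interval averages satisfy
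$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\bar\theta_t)\|^2\ge c\,T^{-4/7}.$$

Thus Th. 2 is sharp up to a constant for every admissible choice of stepsizes, and the rate $T^{-4/7}$ of Th. 3 is sharp up to logarithms. These are lower bounds for Algorithm 1, not for all learning methods.

## 7 CONCLUSION AND FUTURE WORK

With linear FA, a target that moves faster than the actor has no effect on the worst-case rate of the actor-critic algorithm. The iterates need $\Theta(\epsilon^{-2})$ samples, and their local averages need $\tilde\Theta(\epsilon^{-7/4})$. Our stability result holds with high probability over a given horizon. It does not settle whether the critic is almost surely bounded under the schedules of Cor. 1(b). Targets slower than the actor and nonlinear critics also remain to be studied.

## A Proofs for Sec. 5: finite-time analysis

Let $\mathcal F_t$ contain the history up to and including $\tilde S_t$, but not $\tilde A_t$. Write $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$ and $x_t=(\theta_t,\omega_t,\bar\omega_t)$. The notation $O(u)$ stands for a quantity whose norm is at most $Cu$ almost surely. The constant $c_0$ is chosen last.

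### A.1 Preliminary estimates

For $x=(\theta,\omega,\bar\omega)$, define
$$F(x,s)=\frac1{1-\gamma}\sum_a\nabla\pi_\theta(a|s)\Big(R(s,a)+\gamma\sum_{s'}p(s'|s,a)\phi(s')^T\omega\Big),$$
$$g(x,s)=\phi(s)\big(R_\theta(s)+\gamma(P_\theta\Phi\bar\omega)(s)-\phi(s)^T\omega\big).$$
Since $\sum_a\nabla\pi_\theta(a|s)=0$, we have $\mathbb E_t\Delta\theta_t=\alpha_tF(x_t,\tilde S_t)$. Also $\mathbb E_t\Delta\omega_t=\beta_tg(x_t,\tilde S_t)$. Averaging over states gives
$$\sum_sd_\theta(s)F(x,s)=f+H(\omega-\omega_*),\qquad \sum_sd_\theta(s)g(x,s)=-\bar G(\omega-\omega_*)+B(\bar\omega-\omega_*),\tag{2}$$
where all coefficients are evaluated at $\theta$. The first identity defines the vector $f(\theta)$ and the matrix $H(\theta)$, since $F$ is affine in $\omega$.

Call a function of $\theta$ *regular* if it is bounded and has a bounded Lipschitz derivative. Put $\mu=(1-\sqrt\gamma)\lambda/4$.

**Lemma A.1.**

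(a) For all $u,v$, we have $|u^TBv|\le\sqrt\gamma\|u\|_{\bar G}\|v\|_{\bar G}$ and $u^TGu\ge4\mu\|u\|^2$.

(b) We have $\|f-\nabla J\|\le C\epsilon_{\rm FA}$.

(c) The functions $J,\bar G,B,\omega_*$ are regular. The functions $f$, $H$ and the Jacobian $\Omega$ of $\omega_*$ are bounded and Lipschitz. Under Assumption 4, $\nabla^2J$ is Lipschitz.

*Proof.* The identity $d_\theta^T=(1-\gamma)\rho^T+\gamma d_\theta^TP_\theta$ gives
$$\gamma\sum_{s,s'}d_\theta(s)P_\theta(s,s')V(s')^2\le\|V\|_{D_\theta}^2\quad\text{for every }V.$$
By Jensen's inequality, $\gamma\|P_\theta V\|^2_{D_\theta}\le\|V\|^2_{D_\theta}$, as observed by BBL. The Cauchy–Schwarz inequality then yields (a). For (b), subtract (1) from $f$, use $\|\nabla\pi_\theta\|\le C_\psi\pi_\theta$, and apply the display to $V=\Phi\omega_*-V_\theta$.

The map $\theta\mapsto\pi_\theta(\cdot|s)\in\ell^1(\mathcal A)$ has derivative $\pi_\theta\psi_\theta$. This derivative is bounded by $C_\psi$ and is $(C_\psi^2+L_\psi)$-Lipschitz. Hence $R_\theta$ is regular in the supremum norm and $P_\theta$ is regular in the maximal row-sum norm.

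Regularity is preserved by bounded multilinear operations, and by inversion when the inverse is bounded. It therefore passes to $(I-\gamma P_\theta)^{-1}$, to $d_\theta\in\ell^1(\mathcal S)$, and to $J,\bar G,B,h,G^{-1},\omega_*$. The functions $f$ and $H$ are multilinear in these quantities and $\nabla\pi_\theta$.

Under Assumption 4, the second derivative $\pi_\theta(\psi_\theta\psi_\theta^T+\nabla\psi_\theta)$ is bounded and Lipschitz in $\ell^1$. The same argument then applies to $J$ with one more derivative. ∎

The next lemma is a version of the drift bound of Hajek (1982).

**Lemma A.2.** Let $(X_t)$ be adapted with $X_0\le L$, let $\sigma\le T$ be a stopping time, and let $K\ge1$. Suppose that on $\{t<\sigma\}$ we have $|\Delta X_t|\le K$, and $\mathbb E_t\Delta X_t\le-1$ whenever $X_t\ge L$. Then
$$\mathbb P\Big(\max_{t\le\sigma}X_t>2L\Big)\le3(T+1)e^{-L/K^2}.$$

*Proof.* Put $s=K^{-2}$ and let $t<\sigma$. If $X_t\ge L$, then $\mathbb E_te^{s\Delta X_t}\le1-s+s^2K^2=1$. Otherwise $e^{sX_{t+1}}\le3e^{sL}$. Stop at $\sigma$ or at the first crossing of $2L$, whichever comes first. At that time, $e^{sX}$ has expectation at most $3(T+1)e^{sL}$. Markov's inequality concludes the proof. ∎

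### A.2 Removing the Markovian noise

The radius $U_\omega\ge U_0$ is specified in Sec. A.3, and constants may depend on it. Let
$$\tau=T\wedge\inf\{t:\|\omega_t\|>U_\omega\},\qquad \mathsf M[X]=\frac1T\,\mathbb E\sum_{t<\tau}X_t.$$
From now on, statements about increments hold on $\{t<\tau\}$.

The target is a convex combination of $\bar\omega_0$ and past critic iterates. Hence $\omega_t$ and $\bar\omega_t$ are $O(1)$ for $t\le\tau$. Assumption 3 gives $1/T\le\alpha\le\eta\le\beta$. We have
$$\Delta\theta_t=O(\alpha),\qquad\Delta\omega_t=O(\beta),\qquad\Delta\bar\omega_t=O(\eta).\tag{3}$$
Only the last bound needs an argument, and only when $\xi>\beta$. In that case $\omega_0=\bar\omega_0$ and
$$\omega_{t+1}-\bar\omega_{t+1}=(1-\xi_t)(\omega_t-\bar\omega_t+\Delta\omega_t).$$
Thus $\omega_t-\bar\omega_t=O(\beta/\xi)$, which gives $\Delta\bar\omega_t=O(\beta)$.

Let $\hat F(x,\cdot)=(I-\gamma P_\theta)^{-1}F(x,\cdot)$, and define $\hat g$ in the same way. For bounded $\omega$ and $\bar\omega$, both functions are bounded and Lipschitz in $x$. The conditional law of $\tilde S_{t+1}$ is $\gamma P_{\theta_t}(\tilde S_t,\cdot)+(1-\gamma)\rho$. Therefore
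$$F(x_t,\tilde S_t)+\mathbb E_t\hat F(x_t,\tilde S_{t+1})-\hat F(x_t,\tilde S_t)=\sum_sd_{\theta_t}(s)F(x_t,s),\tag{4}$$
and likewise for $g$. Define
$$\theta'_t=\theta_t+\alpha_t\hat F(x_t,\tilde S_t),\qquad \omega'_t=\omega_t+\beta_t\hat g(x_t,\tilde S_t),$$
$$e_t=\omega'_t-\omega_*(\theta'_t),\qquad \bar e_t=\bar\omega_t-\omega_*(\theta'_t).$$
The vectors $e_t$ and $\bar e_t$ differ by $O(\beta)$ from the two errors in Th. 1.

Write $f_t,H_t,\bar G_t,B_t,G_t,\Omega_t$ for the values at $\theta_t$. By (3) and Assumption 3(a),
$$\alpha_{t+1}\hat F(x_{t+1},\tilde S_{t+1})=\alpha_t\hat F(x_t,\tilde S_{t+1})+O(\alpha\beta).$$
The corresponding error for $\hat g$ is $O(\beta^2)$. Hence (2) and (4) give
$$\mathbb E_t\Delta\theta'_t=\alpha_t\big(f_t+H_te_t+O(\beta)\big),\qquad \mathbb E_t\Delta\omega'_t=\beta_t\big(-\bar G_te_t+B_t\bar e_t+O(\beta)\big).\tag{5}$$
Moreover, $\Delta\theta'_t=O(\alpha)$, $\Delta\omega'_t=O(\beta)$, and
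$$\Delta\bar\omega_t=\xi_t\big(e_t-\bar e_t+O(\beta)\big),\qquad \omega_*(\theta'_{t+1})-\omega_*(\theta'_t)=\Omega_t\Delta\theta'_t+O(\alpha^2).$$

Put $z_t=(e_t,\bar e_t)$ and $w_t=(e_t/\beta,\bar e_t/\xi)$. The preceding relations give $\Delta e_t=O(\beta)$, $\Delta\bar e_t=O(\eta)$ and
$$\Delta w_t=O(1),\qquad \mathbb E_t\Delta w_t=-A_tz_t+O(\beta+\kappa\|f_t\|),\tag{6}$$
where
$$A_t=\begin{pmatrix}A_t^{11}&A_t^{12}\\A_t^{21}&A_t^{22}\end{pmatrix}=\begin{pmatrix}\frac{\beta_t}\beta\bar G_t+\frac{\alpha_t}\beta\Omega_tH_t&-\frac{\beta_t}\beta B_t\\[2pt]-\frac{\xi_t}\xi I+\frac{\alpha_t}\xi\Omega_tH_t&\frac{\xi_t}\xi I\end{pmatrix}.$$
By Lem. A.1(c), $A_t=O(1)$ and $\Delta A_t=O(\alpha)$.

Let $Q_t=\operatorname{diag}(\frac\beta{\beta_t}I,\frac\xi{\xi_t}\bar G_t)$. For every $z=(e,\bar e)$, Lem. A.1(a) gives
$$z^TQ_tA_tz\ge\|e\|_{\bar G_t}^2+\|\bar e\|_{\bar G_t}^2-(1+\sqrt\gamma)\|e\|_{\bar G_t}\|\bar e\|_{\bar G_t}-C\kappa\|z\|^2\ge\mu\|z\|^2.\tag{7}$$
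In particular $\|A_t^{-1}\|\le2/\mu$. We also have $e^TA_t^{11}e\ge\frac\lambda4\|e\|^2$. Neither bound depends on the ratio $\xi/\beta$.

### A.3 Stability

Consider
$$W_t=\frac{\|e_t\|^2}{\beta_t}+\frac{\|\bar e_t\|_{\bar G_t}^2}{\xi_t}.$$
In $\Delta W_t$, the squared increments contribute $O(\beta+\eta^2/\xi)=O(\beta)$. The change of weights contributes $O(\kappa\|z_{t+1}\|^2)$. Thus
$$\Delta W_t=2z_t^TQ_t\Delta w_t+O(\beta+\kappa\|z_t\|^2).$$
By (6), (7) and Young's inequality,
$$\Delta W_t=O(1),\qquad \mathbb E_t\Delta W_t\le-\mu\|z_t\|^2+C(\beta+\kappa^2\|f_t\|^2).\tag{8}$$

We now fix the radius. Let
$$U_*=\sup_\theta\|\omega_*(\theta)\|,\qquad U_1=\max\{2(U_0+U_*+1),\sqrt{2/\mu}\},\qquad U_2=2U_1/\sqrt\lambda.$$
Choose $U_3\ge U_1$ such that $-\frac\lambda2u^2+2U_2u+1\le-1$ for all $u\ge U_3$, and set $U_\omega=2U_3+U_*+1$. These numbers do not involve the constants of Sec. A.2, so the definition is not circular. For small $c_0$, we have $\|\omega'_t-\omega_t\|\le1$ for $t\le\tau$, and hence $\|z_0\|\le U_1$.

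Put $L=2U_1^2/\eta$. Since $W_t\le2\|z_t\|^2/\eta$, we have $W_0\le L$. If $W_t\ge L$, then $\mu\|z_t\|^2\ge2$, so the drift in (8) is at most $-1$. By Lem. A.2, outside an event of probability $3(T+1)e^{-c/\eta}$, we have $W_t\le2L$ for all $t\le\tau$.

*Case $\xi>\beta$.* The bound $W_t\le2L$ directly gives $\|e_t\|\le2U_1$.

*Case $\xi\le\beta$.* Let $\sigma$ be the minimum of $\tau$ and the first time at which $W_t>2L$. For $t<\sigma$, we have $\|\bar e_t\|\le U_2$. The process $X_t=\|e_t\|^2/\beta$ has increments $O(1)$, and the first row of (6) gives
$$\mathbb E_t\Delta X_t\le-\tfrac\lambda2\|e_t\|^2+2U_2\|e_t\|+1.$$
Apply Lem. A.2 with level $U_3^2/\beta$. Outside an event of probability $3(T+1)e^{-c/\beta}$, we get $\|e_t\|\le2U_3$ for $t\le\sigma$.

In both cases, outside the exceptional events, $\|\omega_t\|\le U_\omega$ for all $t\le\tau$. This forces $\tau=T$. Since $\beta\le c_0/\ln T$,
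$$\mathbb P(\mathcal E^c)\le6(T+1)e^{-c/\beta}\le1/T.\tag{9}$$

### A.4 Control of the two critic errors

Summing (8) up to $\tau$ gives
$$\mathsf M\|z\|^2\le C\Big(\frac1{\eta T}+\beta+\kappa^2\mathsf M\|f\|^2\Big).\tag{10}$$
We need the finer estimate
$$\mathsf M\|\bar e\|^2+\eta^2\mathsf M\|w\|^2\le C\Big(\frac1{\eta T}+\eta+\beta^2+\kappa^2\mathsf M\|f\|^2\Big).\tag{11}$$
If $\xi>\beta$, it follows from (10) and $\eta\|w_t\|\le\|z_t\|$.

Suppose that $\xi\le\beta$. We eliminate the fast variable, in the spirit of Konda and Tsitsiklis (2004). Put
$$N_t=A_t^{21}(A_t^{11})^{-1},\qquad y_t=\bar e_t-\frac\xi\beta N_te_t,\qquad \Sigma_t=A_t^{22}-N_tA_t^{12}=\frac{\xi_t}\xi\bar G_t^{-1}G_t+O(\kappa).$$
Then $N_t=O(1)$ and $\Delta N_t=O(\alpha)$. By Lem. A.1(a), $y^T\bar G_t\Sigma_ty\ge\mu\|y\|^2$ for all $y$.

Subtract $N_t$ times the first row of (6) from the second row. The change in $N_t$ contributes $O(\frac{\xi\alpha}\beta\|e_{t+1}\|)$ to $\Delta y_t$. Using $\alpha\le\xi$ and $\bar e_t=y_t+O(\frac\xi\beta\|e_t\|)$, we obtain
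$$\Delta y_t=O(\xi),\qquad \mathbb E_t\Delta y_t=\xi\Big(-\Sigma_ty_t+O\big(\beta+\kappa\|f_t\|+\tfrac\xi\beta\|e_t\|\big)\Big).$$
For $Y_t=\|y_t\|_{\bar G_t}^2/\xi$, we have $\Delta Y_t=\frac2\xi y_t^T\bar G_t\Delta y_t+O(\xi+\kappa\|y_t\|^2)$. Hence
$$\mathbb E_t\Delta Y_t\le-\mu\|y_t\|^2+C\Big(\xi+\beta^2+\kappa^2\|f_t\|^2+\frac{\xi^2}{\beta^2}\|e_t\|^2\Big).$$

By (10) and $\xi^2/\beta\le\xi$, the quantity $(\xi/\beta)^2\mathsf M\|e\|^2$ is bounded by the right-hand side of (11). Summing the last display, with $Y_0=O(1/\xi)$, gives the same bound for $\mathsf M\|y\|^2$. Both $\|\bar e_t\|$ and $\xi\|w_t\|$ are at most $\|y_t\|+C\frac\xi\beta\|e_t\|$. This proves (11).

### A.5 Reduction of the actor to stochastic gradient ascent

By (6), the term $H_te_t$ in the actor's drift is, up to small errors, the drift of a linear function of $w_t$. We can therefore cancel it. Define
$$\Xi_t=\begin{pmatrix}H_t&0\end{pmatrix}A_t^{-1},\qquad \vartheta_t=\theta'_t+\alpha_t\Xi_tw_t.$$
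We have $\Xi_t=O(1)$ and $\Delta(\alpha_t\Xi_t)=O(\alpha^2)$. For $t\le\tau$,
$$\|\vartheta_t-\theta_t\|\le C\alpha(1+\|w_t\|)\le C\kappa.\tag{12}$$
Moreover,
$$\Delta\vartheta_t=\Delta\theta'_t+\alpha_t\Xi_t\Delta w_t+O\big(\alpha^2(1+\|w_t\|)\big),$$
which is $O(\alpha)$. Since $\Xi_tA_tz_t=H_te_t$, relations (5) and (6) give
$$\mathbb E_t\Delta\vartheta_t=\alpha_t\big(f_t+O(\beta+\kappa\|f_t\|+\alpha\|w_t\|)\big).$$
We can thus write
$$\vartheta_{t+1}=\vartheta_t+\alpha_t\big(\nabla J(\vartheta_t)+r_t+\zeta_{t+1}\big),\qquad \mathbb E_t\zeta_{t+1}=0,\quad\|\zeta_{t+1}\|\le C,\tag{13}$$
where $r_t$ is $\mathcal F_t$-measurable. By Lem. A.1 and (12),
$$\|r_t\|+\|\vartheta_t-\theta_t\|\le C(\epsilon_{\rm FA}+\beta+\kappa\|f_t\|+\alpha\|w_t\|).$$

Let $\mathcal G=\mathsf M\|\nabla J(\theta)\|^2$ and $\mathcal D=\mathsf M[\|r\|^2+\|\vartheta-\theta\|^2]$. We have $\mathsf M\|f\|^2\le2\mathcal G+C\epsilon_{\rm FA}^2$. Using (11) and $\alpha=\kappa\eta$, we get
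$$\mathcal D\le C\Big(\frac1{\alpha T}+\kappa\alpha+\beta^2+\epsilon_{\rm FA}^2+\kappa^2\mathcal G\Big).\tag{14}$$

### A.6 End of the proofs of Ths. 1 and 2 and of Cor. 1

Since $\nabla J$ is Lipschitz, (13) implies
$$\mathbb E_tJ(\vartheta_{t+1})\ge J(\vartheta_t)+\frac{\alpha_t}2\big(\|\nabla J(\vartheta_t)\|^2-\|r_t\|^2\big)-C\alpha^2.$$
Sum up to $\tau$ and use the boundedness of $J$. This gives $\mathcal G\le C(\frac1{\alpha T}+\alpha+\mathcal D)$. Insert (14) and absorb the term $C\kappa^2\mathcal G$, which is possible for small $c_0$. We obtain
$$\mathcal G\le C\Big(\frac1{\alpha T}+\alpha+\beta^2+\epsilon_{\rm FA}^2\Big),\qquad \mathcal D\le C\Big(\frac1{\alpha T}+\kappa\alpha+\beta^2+\epsilon_{\rm FA}^2\Big).\tag{15}$$

On $\mathcal E$ we have $\tau=T$. By (9) and the boundedness of $\nabla J$, the complement contributes at most $C/T$ to the average in Th. 2. This proves Th. 2.

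By (15), we also have $\kappa^2\mathsf M\|f\|^2\le C(\frac1{\eta T}+\eta+\beta^2+\kappa^2\epsilon_{\rm FA}^2)$. Together with (9), (10) and (11), this proves Th. 1.

In Cor. 1(a), Assumption 3 holds for large $T$, and Th. 2 gives the bound $C(T^{-1/2}+\epsilon_{\rm FA}^2)$.

For Cor. 1(b), consider a window $[N,2N]$ with $N$ large. Its stepsizes satisfy Assumption 3 with horizon $N$, with $(\alpha,\beta,\xi)=(\alpha_N,\beta_N,\xi_N)$ and with $\xi\le\beta$. Apply Th. 2 conditionally on $\mathcal F_N$, on the event $\{\|\omega_N\|,\|\bar\omega_N\|\le U\}$, which contains $\mathcal B_U$. With $\nu=\min\{1-\nu_\alpha,\nu_\alpha,2\nu_\beta\}\le1/2$, this gives
$$\sum_{N\le t<2N}\mathbb E\big[\|\nabla J(\theta_t)\|^2\mathbf 1_{\mathcal B_U}\big]=O(N^{1-\nu}+N\epsilon_{\rm FA}^2).$$
Sum over the powers of two $N\le T$. The finitely many initial windows contribute $O(1)$. ∎

### A.7 Proof of Th. 3

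Replace $T$ by $\tau$ in the definition of the cut times. This changes nothing on $\mathcal E$.

**One interval.** Condition on $\mathcal F_{t_k}$, on the event $\{t_k<\tau\}$, and shift time so that $t_k=0$. The interval ends at a stopping time $n\ge1$. Put
$$\ell=\sum_{t<n}\alpha_t,\qquad u_t=\vartheta_t-\vartheta_0,\qquad \mathcal R=\sum_{t<n}\alpha_t\big(\varrho^4+\|r_t\|^2+\|\vartheta_t-\theta_t\|^2\big).$$
By (3), (12) and $\alpha\le\kappa\le c_0\varrho$, we have $\|u_t\|\le2\varrho$ for $t\le n$. Unless the interval is the last one, we also have $\|u_n\|\ge\varrho/2$.

Let $q(u)=\langle\nabla J(\vartheta_0),u\rangle+\frac12u^T\nabla^2J(\vartheta_0)u$. The Hessian is Lipschitz, so $J(\vartheta_n)-J(\vartheta_0)=q(u_n)+O(\varrho^3)$. Equation (13) becomes
$$\Delta u_t=\alpha_t\big(\nabla q(u_t)+r'_t+\zeta_{t+1}\big),\qquad r'_t=r_t+O(\varrho^2),\tag{16}$$
with $r'_t$ adapted and $\sum_{t<n}\alpha_t\|r'_t\|^2\le C\mathcal R$.

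Let $\Pi$ be the orthogonal projector onto the negative eigenspaces of $\nabla^2J(\vartheta_0)$. Put $\Pi^\perp=I-\Pi$ and $\Lambda=-\nabla^2J(\vartheta_0)\Pi\succeq0$. Then $q(u)=q(\Pi u)+q(\Pi^\perp u)$, and $\alpha\|\Lambda\|\le1$ for small $c_0$. Define
$$b_0=0,\qquad b_{t+1}=(I-\alpha_t\Lambda)b_t+\alpha_t(r'_t+\zeta_{t+1}),$$
$$v_t=u_t-b_t,\qquad p_t=\nabla q(u_t)+\Lambda b_t.$$
By (16), $\Delta v_t=\alpha_tp_t$.

**Concave directions.** We have $\Pi p_t=\Pi\nabla J(\vartheta_0)-\Lambda v_t$. Thus $\Pi v_t$ follows exact gradient ascent on $q\circ\Pi$. Each step increases this function by at least $\frac{\alpha_t}2\|\Pi p_t\|^2$.

Also $\Pi p_{t+1}=(I-\alpha_t\Lambda)\Pi p_t$, so $\|\Pi p_t\|$ is nonincreasing. Consequently,
$$|\langle\Pi p_n,b_n\rangle|\le\frac14\sum_{t<n}\alpha_t\|\Pi p_t\|^2+\frac{\|b_n\|^2}\ell.$$
Since $q(\Pi u_n)=q(\Pi v_n)+\langle\Pi p_n,b_n\rangle-\frac12\|b_n\|_\Lambda^2$, we get
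$$q(\Pi u_n)\ge\frac14\sum_{t<n}\alpha_t\|\Pi p_t\|^2-\frac{\|b_n\|^2}\ell-\frac12\|b_n\|^2_\Lambda.\tag{17}$$

**Convex directions.** The function $q\circ\Pi^\perp$ is convex, and its gradient at $u_t$ is $\Pi^\perp p_t$. Its increment is therefore at least $\alpha_t\langle\Pi^\perp p_t,\Pi^\perp p_t+r'_t+\zeta_{t+1}\rangle$. By optional stopping,
$$\mathbb E\,q(\Pi^\perp u_n)\ge\frac12\mathbb E\sum_{t<n}\alpha_t\big(\|\Pi^\perp p_t\|^2-\|r'_t\|^2\big).\tag{18}$$

**Control of $b_n$.** Split $b=b^r+b^\zeta$ according to the two forcing terms. The Cauchy–Schwarz inequality gives $\|b_n^r\|^2/\ell\le\sum_{t<n}\alpha_t\|r'_t\|^2$.

Along an eigenvector of $\Lambda$ with eigenvalue $l>0$, the recursion reads $l\,b^r_{t+1}=(1-\alpha_tl)\,l\,b^r_t+\alpha_tl\,r'_t$. Convexity of the square gives $l(b_{t+1}^r)^2\le l(b_t^r)^2+\alpha_t(r'_t)^2$. Hence $\|b^r_n\|_\Lambda^2\le\sum_{t<n}\alpha_t\|r'_t\|^2$.

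For the noise we use Th. 3.5 of Pinelis (1994). It states that if $M$ is a sum of Hilbert-valued martingale differences whose norms are bounded by constants $k_i$, then
$$\mathbb P\Big(\|M\|^2>u\sum_ik_i^2\Big)\le2e^{-u/2}\quad\text{for all }u>0.$$
Set $\zeta_{t+1}=0$ for $t\ge n$. For each deterministic $j\ge1$ within the horizon,
$$b_j^\zeta=\sum_{t<j}\alpha_t\Gamma_{t,j}\zeta_{t+1},\qquad \Gamma_{t,j}=\prod_{t<i<j}(I-\alpha_i\Lambda).$$
These matrices are deterministic under our conditioning. They satisfy $\|\Gamma_{t,j}\|\le1$ and
$$\|\Lambda^{1/2}\Gamma_{t,j}\|^2\le\max_{0\le l\le1/\alpha}l\,e^{-\alpha l(j-t-1)}\le\frac1{\alpha(j-t)}.$$
Thus $\sum_ik_i^2\le C\alpha^2j$ for $b_j^\zeta$ and for $m_j=\sum_{t<j}\alpha_t\zeta_{t+1}$. For $\Lambda^{1/2}b_j^\zeta$, we have $\sum_ik_i^2\le C\alpha\ln T$. A union bound over $j$ and integration of the tail give
$$\mathbb E\max_j\Big(\frac{\|b_j^\zeta\|^2+\|m_j\|^2}{\alpha j}+\|b_j^\zeta\|_\Lambda^2\Big)\le C\alpha\ln^2T\le C\varrho^3.$$
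Since $\ell\ge\alpha n/2$, we conclude that
$$\mathbb E\Big[\frac{\|b_n\|^2+\|m_n\|^2}\ell+\|b_n\|_\Lambda^2\Big]\le C\,\mathbb E[\varrho^3+\mathcal R].\tag{19}$$

**Displacement and gradient on one interval.** From $u_n=\sum_{t<n}\alpha_tp_t+b_n$, we get
$$\frac{\|u_n\|^2}\ell\le2\sum_{t<n}\alpha_t\|p_t\|^2+\frac{2\|b_n\|^2}\ell.$$
Combining this with (17), (18) and (19) gives
$$\mathbb E\frac{\|u_n\|^2}\ell\le8\,\mathbb E[J(\vartheta_n)-J(\vartheta_0)]+C\,\mathbb E[\varrho^3+\mathcal R].\tag{20}$$

Let $\bar u=\ell^{-1}\sum_{t<n}\alpha_tu_t$, and let $\bar\theta$ be the weighted average of the actor iterates on the interval. Since $\nabla q$ is affine, summing (16) gives
$$\ell\,\nabla q(\bar u)=u_n-m_n-\sum_{t<n}\alpha_tr'_t.$$
Moreover, $\nabla J(\vartheta_0+\bar u)=\nabla q(\bar u)+O(\varrho^2)$ and $\ell\|\bar\theta-\vartheta_0-\bar u\|^2\le\mathcal R$. By (19),
$$\mathbb E\big[\ell\|\nabla J(\bar\theta)\|^2\big]\le C\,\mathbb E\Big[\frac{\|u_n\|^2}\ell+\varrho^3+\mathcal R\Big].\tag{21}$$

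**Summing over the intervals.** Let $\mathcal N$ be the expected number of intervals. With sums taken over all intervals, put
$$\mathcal U=\mathbb E\sum\frac{\|u_n\|^2}\ell,\qquad \mathcal Z=1+\mathbb E\sum\mathcal R.$$
Both are finite. The values of $J$ in (20) telescope, so $\mathcal U\le C_1(\mathcal Z+\varrho^3\mathcal N)$ for some constant $C_1$. On each interval except the last,
$$\varrho^3\le2\varrho^2\|u_n\|\le\frac1{2C_1}\frac{\|u_n\|^2}\ell+2C_1\ell\varrho^4.$$
Thus $\varrho^3\mathcal N\le1+\mathcal U/(2C_1)+2C_1\mathcal Z$. The two inequalities together imply $\mathcal U+\varrho^3\mathcal N\le C\mathcal Z$. Summing (21) now gives
$$\mathsf M\|\nabla J(\bar\theta)\|^2\le\frac{C\mathcal Z}{\alpha T}\le C\Big(\frac1{\alpha T}+\varrho^4+\mathcal D\Big).$$
The first claim follows from (15), (9) and $\kappa\alpha\le\varrho^4$.

For the stated parameters, $\kappa=\varrho/\ln T$ and $1/(\alpha T)=\beta^2=\varrho^4$. All conditions hold for large $T$, and the bound is $C\big((\ln^2T/T)^{4/7}+\epsilon_{\rm FA}^2\big)$. ∎

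## B Proofs for Sec. 6: lower bounds

All constants in this appendix are numerical. We write $\mathsf{Av}[X]=\frac1T\sum_{t<T}\mathbb EX_t$.

### B.1 A family with one state

Let $j:\mathbb R\to[-1,1]$ have bounded first and second derivatives, with $j''$ Lipschitz. Take a single state, $\phi=1$ and $\gamma=1/2$. An action consists of four independent signs $a_1,\dots,a_4$, with means
$$\tfrac12j(\theta),\qquad\tfrac12\cos\theta,\qquad\tfrac12\sin\theta,\qquad0.$$
The reward is $a_1+a_4$. Each sign takes each value with probability at least $1/4$, so the instance is elementary. We have $J=j$.

By induction, $\omega_t$ and $\bar\omega_t$ stay in $[-4,4]$. The actor increment is $\Delta\theta_t=2\alpha_t(a_1+a_4-\omega_t/2)\psi_{\theta_t}$.

A sign with mean $u(\theta)$ has Fisher information $u'^2/(1-u^2)$. The second and third signs therefore give $\mathbb E_t\psi_{\theta_t}^2\ge1/4$. The sign $a_4$ is centered and independent of $(a_1,\psi_{\theta_t})$. Hence
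$$\mathbb E_t\Delta\theta_t=\alpha_tj'(\theta_t),\qquad \mathbb E_t(\Delta\theta_t)^2\ge\alpha_t^2,\qquad|\Delta\theta_t|\le C\alpha.\tag{22}$$

### B.2 Proof of Th. 4(a)

**The term $1/(\alpha T)$.** Take $j(\theta)=\sin(\varepsilon\theta)$ with $\varepsilon^2=1/(2\alpha T)$, and $\theta_0=0$. The accumulated drift of $\varepsilon\theta_t$ is at most $1/2$ in absolute value. By Doob's inequality, the probability that its martingale part ever exceeds $1/2$ in absolute value is at most $C\varepsilon^2\alpha^2T\le1/2$.

With probability at least $1/2$, all iterates therefore lie in the interval $\{|\varepsilon\theta|\le1\}$, where $|j'|\ge\varepsilon/2$. Their averages lie there too. Thus
$$\mathsf{Av}[J'(\theta)^2]\ge\frac1{16\alpha T},\qquad \mathsf{Av}[J'(\bar\theta)^2]\ge\frac1{16\alpha T}.\tag{23}$$

**The term $\alpha$.** Take $j=\cos$ and $\theta_0=\pi/2$. Put $X_t=\sin^2\theta_t=J'(\theta_t)^2$. Taylor's formula and (22) give
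$$\mathbb E_t\Delta X_t=-2\alpha_tX_t\cos\theta_t+(1-2X_t)\,\mathbb E_t(\Delta\theta_t)^2+O(\alpha^3)\ge\frac{\alpha^2}8-C\alpha X_t.$$
Since $X_T\le1=X_0$, summing gives $\mathsf{Av}[J'(\theta)^2]\ge c\alpha$.

**The term $\beta^2$.** In view of the two preceding instances, we may assume that $\alpha+1/(\alpha T)\le c'\beta^2$, where $c'$ is a small constant.

Take states $\{0,1,2,\dagger\}$, actions $\pm1$, $\gamma=1/2$, $\rho$ uniform on $\{0,1\}$ and $\tilde S_0\sim\rho$. The instance is given by the following table.

| State | Mean of $a$ | Reward | Next state if $a=1$ | Next state if $a=-1$ | $\phi$ |
|---|---|---|---|---|---|
| $0$ | $\frac12\cos\theta$ | $a$ | $\dagger$ | $\dagger$ | $(1,0)$ |
| $1$ | $0$ | $a$ | $2$ | $\dagger$ | $(0,1)$ |
| $2$ | $\frac12\sin\theta$ | $0$ | $1$ | $\dagger$ | $(0,0)$ |
| $\dagger$ | $0$ | $0$ | $\dagger$ | $\dagger$ | $(0,0)$ |

We have $V_\theta(0)=\frac12\cos\theta$, and $V_\theta$ vanishes elsewhere. Hence $\epsilon_{\rm FA}=0$ and $J=\frac14\cos\theta$. Also $\bar G\succeq I/4$, so the instance is elementary.

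Both coordinates of the critic stay in $[-1,1]$. Let $v_t$ be the second coordinate, and let $I_t^i=\mathbf 1\{\tilde S_t=i\}$. Then
$$\Delta v_t=\beta_tI_t^1(\tilde A_t-v_t),\qquad \mathbb E_t\Delta\theta_t=\alpha_t\big(-I_t^0\sin\theta_t+\tfrac14I_t^2v_t\cos\theta_t\big).$$
Put $X_t^i=I_t^iv_t\cos^2\theta_t$ and $s=\mathsf{Av}|\sin\theta|$. Here the superscript $i$ labels the state. We bound $\mathsf{Av}[X^2]$ from above and from below.

Summation by parts gives $\sum_{t<T}\alpha_t^{-1}\Delta\sin\theta_t=O(1/\alpha)$. Taking expectations and using Taylor's formula,
$$\mathsf{Av}[X^2]\le4s+C\Big(\alpha+\frac1{\alpha T}\Big).\tag{24}$$

State $2$ can be reached only from state $1$, by playing $+1$ and not restarting. The actor does not move at state $1$. Therefore
$$\mathbb E_tX^2_{t+1}=\tfrac14(1-\beta_t)X_t^1+\tfrac14\beta_tI_t^1\cos^2\theta_t.$$
We have $(1-\beta_t)X_t^1=-k_t\,\mathbb E_t\Delta v_t$ with $k_t=(\beta_t^{-1}-1)\cos^2\theta_t$. Since $k_t=O(1/\beta)$ and $\Delta k_t=O(\alpha/\beta)$, summation by parts shows that this term has average $O(\alpha/\beta)$. Moreover, $\mathbb EI_t^1\ge1/4$ because of the restarts. It follows that
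$$\mathsf{Av}[X^2]\ge\frac\beta8\Big(\frac14-s\Big)-C\frac\alpha\beta.\tag{25}$$

For small $c'$, (24) and (25) imply $s\ge c\beta$. By Jensen's inequality, $\mathsf{Av}[J'(\theta)^2]\ge s^2/16\ge c\beta^2$. Taking the worst of the three instances proves (a). ∎

### B.3 Proof of Th. 4(b)

If $\alpha\le T^{-3/7}$, the claim follows from (23). Otherwise we use an asymmetric maximum, around which the iterates are off-center on average.

Write $u_-=\max(-u,0)$. Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-\frac65,\frac65]$. In the family of Sec. B.1, take $\theta_0=0$ and
$$j(\theta)=-\chi(\theta)\Big(\frac{\theta_-^3}3+\frac{\alpha^{1/3}\theta^2}{24}\Big).$$
On $[-1,1]$,
$$j'(\theta)=\theta_-^2-\frac{\alpha^{1/3}\theta}{12},\qquad |j'(\theta)|\ge\frac{\alpha^{1/3}|\theta|}{12}.\tag{26}$$

**Confinement.** Let $\sigma=T\wedge\inf\{t:|\theta_t|>1\}$. For $t<\sigma$, (22) gives
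$$\mathbb E_t\Delta(\theta_t^2)\le-\tfrac16\alpha^{4/3}\theta_t^2+C\alpha^2.$$
Apply Lem. A.2 to $24\alpha^{-4/3}\theta_t^2$, with $L=12\alpha^{-4/3}$ and $K=C\alpha^{-1/3}$. The event $\mathcal C=\{\max_{t\le T}|\theta_t|\le1\}$ fails with probability at most $3(T+1)\exp(-c\alpha^{-2/3})$. Since $\alpha\le1/\ln^2T$, this is at most $1/T$ for large $T$.

**The mean of the iterates.** Put $u_t=\alpha^{-1/3}\theta_t$, and let $\varphi$ satisfy $\varphi'(u)=4+2\tanh u$. For all real $u$,
$$\Big(u_-^2-\frac u{12}\Big)\varphi'(u)+\frac12\varphi''(u)+u\ge\frac14.\tag{27}$$
Indeed, the left-hand side is at least $u/2+\cosh^{-2}u$ for $u\ge0$, and at least $2u^2-|u|+\cosh^{-2}u$ for $u<0$. Both expressions exceed $1/4$, because $\cosh^{-2}u\ge0.4$ on $[-1,1]$.

For $t<\sigma$, (22) and (26) give
$$\mathbb E_t\Delta u_t=\alpha^{4/3}\big((u_t)_-^2-u_t/12\big),\qquad \mathbb E_t(\Delta u_t)^2\ge\alpha^{4/3},\qquad|\Delta u_t|\le C\alpha^{2/3}.$$
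The function $\varphi''$ is positive and $\varphi'''$ is bounded. Taylor's formula and (27) therefore yield, for large $T$,
$$\mathbb E_t\Delta\varphi(u_t)\ge\alpha^{4/3}\big(\tfrac15-u_t\big).$$
Since $|\varphi(u_\sigma)-\varphi(0)|\le C\alpha^{-1/3}$, summing gives
$$\frac1T\,\mathbb E\sum_{t<\sigma}\big(\tfrac15-u_t\big)\le\frac C{\alpha^{5/3}T}\le CT^{-2/7}.$$
Before $\sigma$ we have $|u_t|\le T^{1/7}$, and $\mathbb P(\mathcal C^c)\le1/T$. Hence, for large $T$,
$$\mathsf{Av}[\theta\,\mathbf 1_{\mathcal C}]\ge\alpha^{1/3}/6.$$

**Conclusion.** The actor stepsize is constant, so $\sum_{t<T}\bar\theta_t=\sum_{t<T}\theta_t$ however the trajectory is cut. On $\mathcal C$, all averages lie in $[-1,1]$. By (26),
$$\mathsf{Av}|J'(\bar\theta)|\ge\frac{\alpha^{1/3}}{12}\,\mathsf{Av}[\theta\,\mathbf 1_{\mathcal C}]\ge\frac{\alpha^{2/3}}{72}.$$
Jensen's inequality gives $\mathsf{Av}[J'(\bar\theta)^2]\ge c\alpha^{4/3}\ge cT^{-4/7}$. ∎
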